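\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\numberwithin{equation}{section}
\newcommand{\bbW}{{\bf W}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\ep}{\varepsilon}

\begin{document}

\title[Spectral estimators without truncation]{Consistency of spectral estimators for Wigner matrices: a proof without truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass{Primary 15B52, 60F15; Secondary 62G07}
\keywords{Wigner matrices, resolvent identity, kernel estimator, slowly varying function}

\begin{abstract}
Consider a Wigner matrix whose entries above the diagonal are i.i.d., centered, and have a slowly varying truncated second moment. Zhou proved that its empirical spectral distribution and the associated kernel distribution estimators converge almost surely to the semicircle law. We give a short direct proof. The matrix is not truncated, recentered or rescaled, and no earlier version of the semicircle law is used. By a separate argument we also recover Zhou's theorem on the density estimator, for kernels with integrable derivative and bandwidths $n^{-1/2}\ll h\ll 1$, assuming four moments off the diagonal and two on it.
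\end{abstract}

\maketitle

\section{Introduction}

The semicircle law goes back to Wigner \cite{W58}. Pastur \cite{P} established it under a Lindeberg condition, and Zhou \cite{Z}, in a study of kernel estimators of the spectrum, showed that it survives when the entries have infinite variance but are attracted to the normal law. The purpose of this paper is to simplify the proof of Zhou's result.

The setting is that of \cite{Z}. Throughout, $X$ is a nondegenerate complex random variable such that $EX=0$ and
$$
l(x)=E|X|^2I(|X|\le x)
$$
varies slowly, that is, $l(cx)/l(x)\to1$ as $x\to\infty$ for each $c>0$. With $b=\inf\{x>0:l(x)>0\}$, the normalizing constants are
$$
b_n=\begin{cases}\inf\{x\ge b+1: nl(x)\le x^2\}&\text{if } E|X|^2=\infty,\\
\sqrt{nE|X|^2}&\text{if } E|X|^2<\infty.\end{cases}
$$
Take independent copies $X_{jk}$, $1\le j<k<\infty$, of $X$, and an i.i.d.\ real sequence $X_{11},X_{22},\dots$ with an arbitrary distribution. Put $X_{kj}=\overline{X_{jk}}$ and
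\begin{equation}\label{wigner}
\bbW_n=(W_{jk})_{n\times n}=b_n^{-1}(X_{jk})_{n\times n}.
\end{equation}
(For complex entries we read the symmetry in \cite{Z} as Hermitian symmetry, so that the spectrum is real.) If $\mu_1,\dots,\mu_n$ are the eigenvalues, the empirical spectral distribution is $F^{\bbW_n}(x)=n^{-1}\sum_kI(\mu_k\le x)$. We write $F$ for the semicircle distribution function and
$$
f(x)=\frac1{2\pi}\sqrt{4-x^2}\,I(|x|\le2)
$$
for its density.

The proof in \cite{Z} that $F^{\bbW_n}\to F$ is a chain of reductions. After the diagonal is removed, the entries are truncated, recentered and rescaled. These changes are controlled by the rank inequality for spectral distributions, a bound on the L\'evy distance, and Bernstein's inequality. One then quotes the semicircle law under the Lindeberg condition \cite[Theorem 2.9]{BS}, whose proof starts with another round of such reductions.

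We replace the truncation, recentering and rescaling, and also the quoted theorem, by one estimate. When the resolvent is expanded in a single entry $\xi$ of $\bbW_n$, the error in the relevant term is at most $\min(|\xi|,|\xi|^3)$. This grows only linearly in $|\xi|$, and slow variation gives it mean $o(1/n)$. Summing over the entries yields the quadratic equation of the semicircle law, whether the variance is finite or not.

\section{Methodology and Main Results}

Let $K$ be a kernel with
\begin{equation}\label{K1}
K\ge0,\qquad\int K(x)\,dx=1,
\end{equation}
and let $h=h(n)>0$ be a bandwidth. The estimators proposed in \cite{Z} are
$$
f_n(x)=\frac1{nh}\sum_{k=1}^nK\Big(\frac{x-\mu_k}h\Big),\qquad F_n(x)=\int_{-\infty}^xf_n(t)\,dt.
$$
We write $\|\cdot\|_\infty$ for the supremum norm on $\mathbb R$ and number the theorems as in \cite{Z}. The main one is the following.

\begin{theorem}\label{t1}
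For the matrices \eqref{wigner}, any kernel satisfying \eqref{K1} and any bandwidths $h\to0$, we have $\|F_n-F\|_\infty\to0$ almost surely.
\end{theorem}

Its substance lies in the unsmoothed statement.

\begin{theorem}\label{t2}
For the matrices \eqref{wigner}, $\|F^{\bbW_n}-F\|_\infty\to0$ almost surely.
\end{theorem}

Other routes to the semicircle law with infinite variance have been found since \cite{Z}, in wider settings. Jung \cite{J} uses local weak convergence of weighted graphs. Chin \cite{C19,C21} truncates and then counts closed walks.

The closest relative of our proof is the method of Khorunzhy, Khoruzhenko and Pastur \cite{KKP}, who expand the resolvent in one entry at a time, far from the real axis, under higher moment assumptions. We take that scheme from them. Bounding a remainder differently for small and large entries is Lindeberg's device; Chatterjee \cite{Ch} applied it to resolvents, with a bound that is quadratic in the large entries and so needs a finite variance. The concentration argument in Step 2 is also known; see \cite{GL} and \cite[Lemma C.2]{BCC}. Our contribution is the observation that, with a linear bound for the large entries, the scheme applies to \eqref{wigner} directly. Beyond basic probability, we quote only the bounded difference inequality and the continuity theorem for Stieltjes transforms. Both are stated where they are used.

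The remaining theorem of \cite{Z} concerns $f_n$. It requires that
\begin{equation}\label{K2}
K\text{ is absolutely continuous and }\int|K'(x)|\,dx<\infty.
\end{equation}

\begin{theorem}\label{t3}
In \eqref{wigner}, suppose that the diagonal is independent of the other entries, $E|X|^4<\infty$ and $EX_{11}^2<\infty$. If $K$ satisfies \eqref{K1} and \eqref{K2}, $h\to0$ and $nh^2\to\infty$, then $E\|f_n-f\|_\infty\to0$.
\end{theorem}

In \cite{Z}, uniform convergence on $[-2,2]$ in probability is deduced, under $E|X|^6<\infty$ and $E|X_{11}|^3<\infty$, from the convergence rate of Bai, Hu, Pan and Zhou \cite{BHPZ}, which also assumes an independent diagonal. We prove Theorem \ref{t3} without quoting a rate or a local law. (For local laws under a fourth moment, see \cite{GNT}.) The variance estimate follows Shcherbina \cite[Proposition 2]{S}, with a small change that avoids the loss in her exponent, and the mean is handled by the usual Schur complement calculation \cite{BS}. None of this is needed for Theorems \ref{t1} and \ref{t2}. For simulations of the estimators we refer to \cite{Z}.

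\section{Proof of Theorems}

For $\Im z>0$ put
$$
G=(\bbW_n-z)^{-1},\qquad s_n=s_n(z)=\frac1n\tr G,\qquad s=s(z)=\int\frac{f(x)}{x-z}\,dx.
$$
Recall that $1+zs+s^2=0$. Hence $1+zu+u^2=(u-s)(z+u+s)$ for every $u$, and
\begin{equation}\label{stab}
|Es_n-s|\;\Im(z+Es_n+s)\le|1+zEs_n+(Es_n)^2|,
\end{equation}
where $z$, $Es_n$ and $s$ all have positive imaginary part.

\medskip
\noindent{\bf Proof of Theorem \ref{t1}}.
Since $F_n(x)=\int F^{\bbW_n}(x-hy)K(y)\,dy$ and $f\le1$,
$$
\|F_n-F\|_\infty\le\|F^{\bbW_n}-F\|_\infty+\int\min(1,h|y|)K(y)\,dy.
$$
Apply Theorem \ref{t2} and dominated convergence. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{t2}}.
Fix $z$ with $\Im z\ge2$. For a Hermitian matrix $A$, the resolvent $G_A=(A-z)^{-1}$ has operator norm at most $1/2$. The identity $G_A-G_B=-G_B(A-B)G_A$ therefore gives, for Hermitian $A$ and $B$,
\begin{equation}\label{res}
\begin{aligned}
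\|G_A-G_B\|&\le\min(1,\|A-B\|),\\
|\tr G_A-\tr G_B|&\le\rank(A-B)\min(1,\|A-B\|).
\end{aligned}
\end{equation}

\medskip
{\bf Step 1. Slow variation.}
Put
$$
\sigma_n^2=l(b_n)/b_n^2,\qquad\rho_n=E\min\big(|X/b_n|,|X/b_n|^3\big).
$$
We first check the standard facts
\begin{equation}\label{scalar}
b_n\to\infty,\qquad n\sigma_n^2\to1,\qquad n\rho_n\to0.
\end{equation}
The first two are clear if $E|X|^2<\infty$. Otherwise the definition of $b_n$ and the monotonicity of $l$ give $b_n^2\ge nl(b_n)\ge nl(b+1)\to\infty$, and also $x^2<nl(b_n)$ for $b+1\le x<b_n$. Thus $b_n^2=nl(b_n)$ for large $n$. For the third, split according to $2^k<|X|/b_n\le2^{k+1}$:
$$
\frac{\rho_n}{\sigma_n^2}\le\sum_{k\in\mathbb Z}2^{1-|k|}\,\frac{l(2^{k+1}b_n)-l(2^kb_n)}{l(b_n)}.
$$
Each fraction in the sum tends to zero. For large $n$ we have $l(2x)\le\frac32l(x)$ for all $x\ge b_n$, so the $k$th fraction is at most $(3/2)^{|k|}$. Dominated convergence proves \eqref{scalar}.

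\medskip
{\bf Step 2. Reduction to the mean.}
Replace the diagonal entries by zero, one at a time. By \eqref{res}, $s_n$ changes by at most $n^{-1}\sum_{k\le n}\min(1,|X_{kk}|/b_n)$. By the strong law, the upper limit of this average is almost surely at most $E\min(1,|X_{11}|/M)$ for every integer $M\ge1$, and so it is zero. We may therefore assume that $W_{kk}=0$ for all $k$.

The bounded difference inequality \cite{Mc} states that if a real function $T$ of $n$ independent random vectors changes by at most $c$ when any one of them is changed, then $P(|T-ET|\ge t)\le2e^{-2t^2/(nc^2)}$. Changing one of the vectors $(X_{jk})_{j<k}$, $k\le n$, changes $\bbW_n$ by a matrix of rank at most two. By \eqref{res} we may take $c=2/n$ for $\Re s_n$ and $\Im s_n$, and the Borel--Cantelli lemma gives
\begin{equation}\label{conc}
s_n-Es_n\to0\quad\text{almost surely}.
\end{equation}

\medskip
{\bf Step 3. Expansion in one entry.}
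For $j\ne k$ let
$$
\xi=W_{jk},\qquad V=\xi e_je_k^*+\bar\xi e_ke_j^*,\qquad R=(\bbW_n-V-z)^{-1},
$$
where $e_1,\dots,e_n$ is the standard basis. Then $\|V\|=|\xi|$, and $R$ is independent of $\xi$. Use $G=R-RVR+RVRVG$ when $|\xi|\le1$, and $\|G-R\|\le1$ when $|\xi|>1$. Taking the $(k,j)$ entry and multiplying by $\xi$, we get
$$
\Big|\xi G_{kj}-\xi R_{kj}+I(|\xi|\le1)\big(|\xi|^2R_{jj}R_{kk}+\xi^2R_{kj}^2\big)\Big|\le\min(|\xi|,|\xi|^3).
$$
Since $E\xi=0$ and $E|\xi|^2I(|\xi|\le1)=\sigma_n^2$, independence gives
$$
\big|E(\xi G_{kj})+\sigma_n^2E(R_{jj}R_{kk})\big|\le\sigma_n^2E|R_{kj}|^2+\rho_n.
$$
Corresponding entries of $R$ and $G$ are bounded by $1/2$ and differ by at most $|\xi|$. Hence
$$
\big|E(W_{jk}G_{kj})+\sigma_n^2E(G_{jj}G_{kk})\big|\le\sigma_n^2E|G_{kj}|^2+\rho_n+2\sigma_n^2E|X|/b_n.
$$
This also holds for $j=k$, because $W_{kk}=0$. Sum over all $j,k$ and divide by $n$. As $\tr\bbW_nG=n(1+zs_n)$ and $\sum_{j,k}|G_{kj}|^2\le n$, we obtain
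\begin{equation}\label{quad}
\big|1+zEs_n+n\sigma_n^2E(s_n^2)\big|\le\sigma_n^2+n\rho_n+2n\sigma_n^2E|X|/b_n.
\end{equation}

\medskip
{\bf Step 4. Conclusion.}
By \eqref{conc} and $|s_n|\le1/2$, we have $E(s_n^2)-(Es_n)^2\to0$. So \eqref{scalar} and \eqref{quad} give $1+zEs_n+(Es_n)^2\to0$. By \eqref{stab} and \eqref{conc}, $s_n(z)\to s(z)$ almost surely, and this holds simultaneously for all $z=iy$ with rational $y\ge2$. The continuity theorem \cite{GH} says that probability distributions converge weakly to $F$ if their Stieltjes transforms converge to $s$ on a set with a limit point in the open upper half-plane. Thus $F^{\bbW_n}\to F$ weakly, almost surely. The convergence is uniform because $F$ is continuous. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{t3}}.
By scaling we may assume $E|X|^2=1$, so that $b_n=\sqrt n$. Now $z=x+iv$ with any $v>0$, and $C$ denotes constants depending only on $E|X|^4$ and $EX_{11}^2$.

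Let $R_k$ be the resolvent of the minor obtained by deleting row and column $k$ of $\bbW_n$, and let $E_k$ denote expectation given that minor. Let $w_k$ be column $k$ without its diagonal entry, and set
$$
q_k=z-W_{kk}+w_k^*R_kw_k,\qquad a_k=z+n^{-1}\tr R_k.
$$
A prime on these denotes $d/dz$. Schur's formula reads $\det(\bbW_n-z)=-q_k/\det R_k$. Cramer's rule, logarithmic differentiation, and $|q_k'|\le1+\|R_kw_k\|^2=\Im q_k/v$ give, in turn,
\begin{equation}\label{schur}
G_{kk}=-1/q_k,\qquad\tr G=\tr R_k-q_k'/q_k,\qquad|q_k'/q_k|\le1/v.
\end{equation}
If a matrix $A$ depends only on the minor, expanding the square shows that $E_k|w_k^*Aw_k-n^{-1}\tr A|^2\le Cn^{-2}\tr AA^*$. Take $A=R_k$ and $A=R_k^2$, and note that $\|R_k\|\le1/v$ and $1+n^{-1}\tr R_kR_k^*=\Im a_k/v$. This yields
\begin{equation}\label{forms}
E_k|q_k-a_k|^2\le\frac{C\,\Im a_k}{nv},\qquad E_k|q_k'-a_k'|^2\le\frac{C\,\Im a_k}{nv^3}.
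\end{equation}

\medskip
{\bf Step 1. The fluctuation.}
We use the Efron--Stein inequality \cite[Section 3.1]{BLM}: if $T,T_1,\dots,T_n$ are square integrable functions of independent $Z_1,\dots,Z_n$, and $T_k$ does not depend on $Z_k$, then $E|T-ET|^2\le\sum_kE|T-T_k|^2$. Take $Z_k=(X_{jk})_{j\le k}$, $T=\tr G$ and $T_k=\tr R_k-a_k'/a_k$. Then
$$
T_k-T=\frac1{a_k}\Big(q_k'-a_k'-\frac{q_k'}{q_k}(q_k-a_k)\Big),
$$
so \eqref{schur} and \eqref{forms} give
$$
E|s_n-Es_n|^2\le\frac C{n^3v^3}\sum_kE\frac{\Im a_k}{|a_k|^2}=\frac C{n^3v^3}\sum_kE\,\Im(-1/a_k).
$$
Replacing $W_{kk}$ by $0$, and $\sqrt n\,w_k$ by the sum of an orthonormal eigenbasis of the minor, turns $q_k$ into $a_k$. So $-1/a_k$ is a diagonal entry of the resolvent of a Hermitian matrix, and therefore $\int\Im(-1/a_k)\,dx=\pi$. It follows that $\int E|s_n-Es_n|^2\,dx\le Cn^{-2}v^{-3}$. The function $(s_n-Es_n)^2$ is analytic, and the mean value property on discs of radius $v/2$ gives
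\begin{equation}\label{fluct}
E\sup_x|s_n(x+iv)-Es_n(x+iv)|^2\le\frac4{\pi v^2}\int_{v/2}^{3v/2}\frac{C\,dt}{n^2t^3}\le\frac C{n^2v^4}.
\end{equation}

\medskip
{\bf Step 2. The mean.}
Suppose that $\ep:=(\sqrt n\,v)^{-1}\le1$, and put $D=\Im(z+Es_n+s)$. By \eqref{schur},
$$
1+zs_n+s_n^2=\frac1n\sum_k(z+s_n-q_k)G_{kk}
$$
and $|z+s_n-a_k|\le1/(nv)\le v\le D$. Hence $E\Im a_k\le2D$, and \eqref{forms} gives $E|z+s_n-q_k|^2\le CD/(nv)$. Also
$$
\frac1n\sum_kE|G_{kk}|^2\le\frac1nE\tr GG^*=\frac{\Im Es_n}v\le\frac Dv.
$$
The Cauchy--Schwarz inequality, \eqref{fluct} and \eqref{stab} now show that
$$
|Es_n-s|\,D\le C\ep D+C\ep^4.
$$
If $D\ge\ep$, then $|Es_n-s|\le C\ep$. If not, then $|\Im(Es_n-s)|\le D<\ep$. Together with \eqref{fluct}, this proves
\begin{equation}\label{local}
E\sup_x|\Im s_n(x+iv)-\Im s(x+iv)|\le\frac C{\sqrt n\,v}\qquad(v\ge n^{-1/2}).
\end{equation}

\medskip
{\bf Step 3. Change of kernel.}
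Write $g_t(x)=t^{-1}g(x/t)$ for a kernel $g$. Let $Q(x)=\pi^{-1}(1+x^2)^{-1}$, let $\nu_n$ be the measure $dF^{\bbW_n}$, and put $\Delta(v)=\|Q_v*\nu_n-f\|_\infty$. We have
$$
\pi(Q_v*\nu_n)(x)=\Im s_n(x+iv),\qquad\pi(Q_v*f)(x)=\Im s(x+iv).
$$
Since $f$ is bounded and uniformly continuous, \eqref{local} implies $E\Delta(\delta h)\to0$ for each fixed $\delta>0$.

With $L=K-K*Q_\delta$, write
$$
f_n-f=L_h*\nu_n+K_h*(Q_{\delta h}*\nu_n-f)+(K_h*f-f).
$$
The second term is bounded by $\Delta(\delta h)$, and the third tends to zero uniformly. For the first, use
$$
\nu_n([x,x+h])\le2\pi h\,(Q_h*\nu_n)(x)\le2\pi h\,(1+\Delta(h))
$$
and $\sup_{[j,j+1]}|L|\le\int_j^{j+1}(|L|+|L'|)$. Summing over $j\in\mathbb Z$ gives $\|L_h*\nu_n\|_\infty\le2\pi(1+\Delta(h))\int(|L|+|L'|)$. Consequently
$$
\limsup_{n\to\infty}E\|f_n-f\|_\infty\le2\pi\int\big(|K-K*Q_\delta|+|K'-K'*Q_\delta|\big).
$$
The right side tends to zero with $\delta$, because $K$ and $K'$ are integrable. \qed

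\end{document}
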